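# A short proof of the characterization of the Q-property for multiplicative transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaji proved that, for a real square matrix $A$, the transformation $X\mapsto AXA^T$ on real symmetric matrices has the Q-property in semidefinite linear complementarity problems if and only if $A+A^T$ is positive or negative definite. We give a short proof that treats all orders at once, and we include the equivalences with unique solvability.

*Keywords:* Multiplicative transformations; Semidefinite complementarity; Q-property

## 1. Introduction

Write $V$ for the space of real symmetric $n\times n$ matrices, and $X\succeq 0$ when $X\in V$ is positive semidefinite. For a linear map $L:V\to V$ and $Q\in V$, a solution of the semidefinite linear complementarity problem $\mathrm{SDLCP}(L,Q)$ is a matrix $X\in V$ with

$$X\succeq 0,\qquad Y:=L(X)+Q\succeq 0,\qquad XY=0.$$

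If a solution exists for every $Q\in V$, then $L$ has the *Q-property*. See [5] for the basic theory and [4] for the wider setting of variational inequalities.

This note concerns the multiplicative transformation $M_A(X):=AXA^T$. We reprove the main theorem of Balaji [1].

**Theorem 1.** *For $n\ge 1$ and $A\in\mathbb R^{n\times n}$, the following conditions are equivalent.*

1. *$A+A^T$ is positive definite or negative definite.*
2. *$\mathrm{SDLCP}(M_A,Q)$ has exactly one solution for each $Q\in V$.*
3. *$\mathrm{SDLCP}(M_A,0)$ has exactly one solution.*
4. *$M_A$ has the Q-property.*

The implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ are quoted in [1] from Sampangi Raman's thesis [8]; for $(1)\Leftrightarrow(2)$ see also [3] and the survey in [9]. The difficult implication is $(4)\Rightarrow(1)$. It was obtained for symmetric $A$ in [7], for $n=2$ in [8], and for normal $A$ in [2].

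The only earlier proof for general $A$ known to us is that of [1], which assumes $n\ge3$ and takes eleven lemmas. Rank and determinant computations first produce a solution supported on a $2\times2$ corner. Sylvester's inertia theorem then brings $A$ to one of several block forms. These are excluded using the normal case and two families of unsolvable problems of order two.

Our proof of $(4)\Rightarrow(1)$ consists of Lemmas 1 and 2 below. From [1] we keep the opening steps: the nonsingularity of $A$, the use of indefinite test matrices of rank two, and the cancellation of $A^T$ in the complementarity condition. The simplification comes from building the test matrix out of a vector $u$ with $u^TAu=0$ and a *free* vector $v$, and then comparing $v$ with $-v$. No determinants, block forms or previously settled cases are needed. We also prove the remaining implications, without claiming novelty for them.

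## 2. Preliminaries

We use the following notation and elementary facts.

- $\mathcal R(X)$ is the range of $X$. For $X\in V$ it is the orthogonal complement of the kernel of $X$.
- $\langle X,Y\rangle:=\operatorname{tr}(XY)$ for $X,Y\in V$, and $\|\cdot\|$ is the Frobenius norm.
- If $X\succeq0$ and $w^TXw=0$, then $Xw=0$.
- If $X,Y\succeq0$, then $\langle X,Y\rangle\ge0$, with equality exactly when $XY=0$.
- Condition (1) holds exactly when $u^TAu\ne0$ for all $u\neq0$, since a real quadratic form that takes both signs vanishes at a nonzero vector.

One standard result is used, and only in Lemma 3.

**Theorem 2** (Hartman–Stampacchia [6])**.** *If $K\subset V$ is nonempty, compact and convex, and $F:K\to V$ is continuous, then some $X\in K$ satisfies $\langle F(X),W-X\rangle\ge0$ for all $W\in K$.*

This is Brouwer's fixed point theorem for the map that sends $X$ to the point of $K$ nearest to $X-F(X)$.

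## 3. Result

We first find a vector in the range of each of two positive semidefinite matrices that differ by $uv^T+vu^T$. This extracts one scalar equation from the complementarity condition, and that equation gives $(4)\Rightarrow(1)$. We then prove $(1)\Rightarrow(2)$ and assemble the theorem.

The first lemma is in the spirit of the classical simultaneous diagonalization of two positive semidefinite matrices, but we prove it directly.

**Lemma 1.** *Let $u,v\in\mathbb R^n$ be linearly independent, and let $X,Z\succeq0$ satisfy $Z-X=uv^T+vu^T$. Then there is $t>0$ such that*

$$v-tu\in\mathcal R(X)\quad\text{and}\quad v+tu\in\mathcal R(Z).$$

**Proof.** Put $S:=Z+X$ and $C:=Z-X$. If $Sw=0$, then $Xw=Zw=0$. Hence $0=Cw=(v^Tw)u+(u^Tw)v$, so $w$ is orthogonal to $u$ and $v$. It follows that $u=Sp$ and $v=Sq$ for some $p,q$.

Since $u,v\neq0$, both $p^TSp$ and $q^TSq$ are positive. Choose $t>0$ with $q^TSq=t^2p^TSp$, and set

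$$a:=q-tp,\qquad b:=q+tp,\qquad x:=Sa=v-tu,\qquad z:=Sb=v+tu.$$

Then $C=(zz^T-xx^T)/(2t)$, and the choice of $t$ gives $z^Ta=x^Tb=a^TSb=0$. Therefore

$$2Xa=(S-C)a=\Big(1+\frac{a^TSa}{2t}\Big)x,\qquad 2Zb=(S+C)b=\Big(1+\frac{b^TSb}{2t}\Big)z.$$

Both coefficients are at least $1$, so $x\in\mathcal R(X)$ and $z\in\mathcal R(Z)$. □

**Lemma 2.** *If $M_A$ has the Q-property, then $u^TAu\ne0$ for every $u\ne0$.*

**Proof.** A solution for $Q=-I$ satisfies $AXA^T-I\succeq0$, so $A$ is nonsingular. Suppose that $u\neq0$ and $u^TAu=0$, and put $g:=(A^T-A)u$. We claim that

$$\text{for every } v\in\mathbb R^n \text{ there is } t>0 \text{ with }\quad v^TAv=t\,v^Tg. \tag{3.1}$$

If $v$ is a multiple of $u$, both sides vanish. Otherwise let $C:=uv^T+vu^T$, let $X$ solve $\mathrm{SDLCP}(M_A,ACA^T)$, and put $Z:=X+C$. Then $AZA^T\succeq0$ and $XAZA^T=0$. Since $A$ is nonsingular,

$$Z\succeq0\quad\text{and}\quad XAZ=0.$$

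Thus $x^TAz=0$ for all $x\in\mathcal R(X)$ and $z\in\mathcal R(Z)$. With $t>0$ from Lemma 1, we get

$$0=(v-tu)^TA(v+tu)=v^TAv-t\,v^Tg,$$

which proves (3.1).

Now apply (3.1) to both $v$ and $-v$. There are $t,t'>0$ with

$$t\,v^Tg=v^TAv=-t'\,v^Tg.$$

Hence $v^Tg=0$ and $v^TAv=0$ for every $v$. In other words, $g=0$ and $A^T=-A$. But then $0=g=-2Au$, contradicting the nonsingularity of $A$. □

This settles $(4)\Rightarrow(1)$. In the next lemma, the existence part is the usual argument for strictly copositive maps; see [4].

**Lemma 3.** *If $w^TAw>0$ for all $w\neq0$, then $\mathrm{SDLCP}(M_A,Q)$ has exactly one solution for each $Q\in V$.*

**Proof.** *Existence.* For nonzero $X\succeq0$, the hypothesis gives $X^{1/2}AX^{1/2}\ne0$, so

$$\langle X,AXA^T\rangle=\|X^{1/2}AX^{1/2}\|^2>0.$$

By compactness and homogeneity, there is $c>0$ with $\langle X,AXA^T\rangle\ge c\|X\|^2$ for all $X\succeq0$. Fix $r>\|Q\|/c$ and let $K:=\{W\succeq0:\|W\|\le r\}$. Theorem 2 gives $X\in K$ such that $Y:=AXA^T+Q$ satisfies $\langle Y,W-X\rangle\ge0$ for all $W\in K$.

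Taking $W=0$, we obtain

$$0\ge\langle X,Y\rangle\ge c\|X\|^2-\|Q\|\,\|X\|,$$

so $\|X\|<r$. For any $w$ we may therefore take $W=X+\varepsilon ww^T$ with small $\varepsilon>0$, which gives $w^TYw\ge0$. Thus $Y\succeq0$, and $\langle X,Y\rangle\le0$ forces $XY=0$.

*Uniqueness.* Let $X_1,X_2$ be solutions, and put $Y_i:=AX_iA^T+Q$ and $D:=X_1-X_2$. Then

$$DADA^T=(X_1-X_2)(Y_1-Y_2)=-(X_1Y_2+X_2Y_1).$$

Consequently, for every $w\in\mathbb R^n$,

$$0\le(DA^Tw)^TA\,(DA^Tw)=-w^TA\,(X_1Y_2+X_2Y_1)\,w. \tag{3.2}$$

Suppose $X_1Y_2\ne0$. This matrix has the same eigenvalues as $X_1^{1/2}Y_2X_1^{1/2}\succeq0$, whose trace is $\langle X_1,Y_2\rangle>0$. So $X_1Y_2w=\mu w$ for some $\mu>0$ and some real $w\neq0$. Since $w\in\mathcal R(X_1)$ and $Y_1X_1=0$, we have $Y_1w=0$. The right side of (3.2) is then $-\mu\,w^TAw<0$, a contradiction.

Hence $X_1Y_2=0$, and by symmetry $X_2Y_1=0$. Now (3.2) and the hypothesis give $DA^Tw=0$ for all $w$. The hypothesis also makes $A$ nonsingular, so $D=0$. □

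**Proof of Theorem 1.** Since $M_{-A}=M_A$, Lemma 3 gives $(1)\Rightarrow(2)$. Clearly (2) implies both (3) and (4), and Lemma 2 gives $(4)\Rightarrow(1)$.

Finally, if (1) fails, take $u\ne0$ with $u^TAu=0$. Then $X:=uu^T$ satisfies $X\succeq0$, $M_A(X)\succeq0$ and $XM_A(X)=(u^TAu)\,u(Au)^T=0$. So $0$ and $uu^T$ are distinct solutions of $\mathrm{SDLCP}(M_A,0)$. This proves $(3)\Rightarrow(1)$. □
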